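# Gap-Optimal Online Learning With Decoupled Queries in Bandits and Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies decoupled bandits, where a learner plays one of $K$ actions without seeing its loss and queries one action for free. Existing methods combine $O(\sqrt{KT})$ adversarial regret with bounded stochastic regret, but the optimal dependence on the gaps has remained unknown. We show that the minimax regret over environments whose sorted gaps are at least $\Delta_2\le\dots\le\Delta_K$ is $\Theta(\max_k k/\Delta_k)$. One algorithm attains this rate for all gaps, together with the optimal adversarial rate, improving the best known bound by a factor of up to $\sqrt K$. A second tuning is optimal on each individual gap vector up to a factor $O(\log^3K)$. Our approach lets the effective dimension of a policy-aware query allocation also regularize the policy. The same method solves noisy zero-sum games to accuracy $\epsilon$ with $\widetilde O(\sum_i(\delta_i+\epsilon)^{-2})$ samples, where $\delta_i$ is the slack of action $i$ at an equilibrium.

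## 1 Introduction

In a decoupled bandit, the action that a learner executes and the action that it observes are chosen separately. A radio, for instance, may transmit on one channel while sensing another (Avner et al., 2012). Decoupling does not help against an adversary, since the minimax regret remains of order $\sqrt{KT}$. With stochastic losses, it makes the regret bounded in $T$.

Several methods achieve both guarantees without knowing the regime. Let $\Delta_2\le\dots\le\Delta_K$ be the suboptimality gaps and $H=\sum_{i\ge2}\Delta_i^{-2}$. Rouyer and Seldin (2020) obtain stochastic regret $O(K/\Delta_2)$ with Tsallis entropy, and Kim et al. (2025) reach this rate with perturbations. To our knowledge, the best bound has leading term $\sqrt{KH}$ (Jin et al., 2023).

These bounds are tight when all gaps are equal. For other gaps, the optimal rate has not been identified. Work on pure exploration bounds the time needed to find a nearly optimal action (Katz-Samuels and Jamieson, 2020; Zhao et al., 2023), but it loses logarithmic factors and gives no adversarial guarantee.

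Our starting point is the work of Liu et al. (2026) on submodular multi-agent learning. They allocate a query budget so as to minimize the second moment of an inverse-probability estimator, which makes the cost of limited feedback an *effective dimension* of the current policy. We use the fact that a policy of large effective dimension must put mass on actions with large gaps.

**Contribution.** We use the effective dimension both to allocate queries and to regularize the policy. This leads to three results.

- We determine the minimax regret $\Theta(\max_k k/\Delta_k)$ for every profile of gap lower bounds. A single algorithm attains it, together with $O(\sqrt{KT})$ adversarial regret, without knowing the gaps or the horizon.
- We prove a lower bound for each individual gap vector and match it up to a factor $O(\log^3K)$. This rate can be polynomially smaller than $\sum_{i\ge2}1/\Delta_i$.
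- We obtain slack-dependent sample bounds for general zero-sum matrix games and for group distributionally robust optimization.

**Organization.** Section 2 states the problem, and Section 3 recalls policy-aware querying. Section 4 presents the algorithms, whose guarantees appear in Section 5. Section 6 treats min-max problems, and Section 7 concludes.

## 2 Setup and Problem Statement

There are $K\ge2$ actions. At round $t$, the environment draws a loss vector $\ell_t\in[0,1]^K$, which may depend on the past. Independently given the past, the learner plays an action $A_t$ drawn from a policy $u_t$ and chooses one action to query. It then observes only the loss of the queried action. Its pseudo-regret is

$$\mathrm{Reg}_T=\max_i\ \mathbb E\sum_{t\le T}\big(\langle u_t,\ell_t\rangle-\ell_{t,i}\big).$$

We write $\mathbb E_t$ for expectation given the past, including the learner's earlier random draws. The symbol $\lesssim$ hides absolute constants.

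**Assumption 1 (Gaps).** After a relabeling unknown to the learner, there are numbers $0=\Delta_1<\Delta_2\le\dots\le\Delta_K\le1$ such that $\mathbb E_t[\ell_{t,i}-\ell_{t,1}]=\Delta_i$ for all $t$ and $i$.

This includes i.i.d. losses with a unique best action.

**Problem 1 (Gap-optimal decoupled learning).** Determine the smallest regret achievable under Assumption 1 as a function of the gaps. Attain it without knowing the gaps, while keeping $\mathrm{Reg}_T\lesssim\sqrt{KT}$ in every environment.

Let $m(\epsilon)=|\{i:\Delta_i\le\epsilon\}|$. The answer involves two quantities:

$$W=\max_{k\ge2}\frac{k}{\Delta_k},\qquad \Psi=\int_0^1\frac1{m(\epsilon)}\sum_{i:\Delta_i>\epsilon}\frac1{\Delta_i^{2}}\,d\epsilon .$$

The interval $\epsilon<\Delta_2$ alone gives $\Psi\ge\Delta_2H\ge\sqrt H$. Appendix C shows $\Psi\lesssim W$, and clearly $W\le2\sum_{i\ge2}1/\Delta_i\le2\sqrt{KH}$.

## 3 Preliminaries: Policy-Aware Query Allocation

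Suppose that coordinate $i$ is queried with probability $\rho_i$ and its answer is divided by $\rho_i$. For a KL mirror step from a policy $x$, the feedback term in the regret is proportional to $\sum_ix_i/\rho_i$. Liu et al. (2026) minimize this term under a query budget. With one agent and one query, the minimizer is $\rho_i\propto\sqrt{x_i}$, a rule also used by Avner et al. (2012). The minimum is the effective dimension $(\sum_i\sqrt{x_i})^2$.

We apply the same principle to the feedback term $\sum_ix_i^{4/3}/\rho_i$. Its minimizer is $\rho_i\propto x_i^{2/3}$, as in Rouyer and Seldin (2020). For a policy on $n$ options, define

$$N(x)=\Big(\sum_ix_i^{2/3}\Big)^{3/2}\in[1,\sqrt n].$$

The square $N(x)^2$ is again an effective dimension: it equals $k$ when $x$ is uniform on $k$ options. Hölder's inequality gives, for every positive vector $y$,

$$N(x)\le\langle x,y\rangle\Big(\sum_iy_i^{-2}\Big)^{1/2},\tag{1}$$

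with equality when $x_i\propto y_i^{-3}$.

With a Tsallis regularizer, the best step size depends on the effective dimension, which changes as learning proceeds. We avoid this dependence by regularizing with $N$ itself. Bilodeau et al. (2023) transform the Shannon entropy for a similar purpose under full information.

## 4 Policy Learning With Budget-Normalized Queries

Fix an integer $p\ge8$ and set $\gamma=4/p$. To simplify constants, our algorithms number the rounds $t=p,p+1,\dots,T$.

The basic learner has $n$ options and a share $q\in(0,1]$ of the query budget. A query of option $i$ returns a value in $[0,1]$ with conditional mean $\mu_{t,i}$. Set

$$\kappa=\frac pq,\qquad \eta_t=\sqrt{\frac\kappa t},\qquad \beta_t=\frac{t^{p+1}\eta_t}{p}.$$

**Algorithm 1 (Budget-normalized mirror step).** Start from $L_p=0$. At round $t$:

1. Find the unique $\lambda_t$ such that all $y_{t,i}=\lambda_t+L_{t,i}$ are positive and the numbers $\rho_{t,i}=\beta_t^2/y_{t,i}^2$ sum to one.
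2. Output the policy $x_{t,i}\propto\rho_{t,i}^{3/2}$.
3. Query at most one option, choosing $i$ with a probability $\pi_{t,i}\ge q\rho_{t,i}$ determined by the past.
4. If $i$ is queried, set $\hat\ell_{t,i}$ to the answer divided by $\pi_{t,i}$. Set all other coordinates to zero.
5. Update $L_{t+1}=L_t+t^p\hat\ell_t$.

Step 1 is the normalization of the INF bandit algorithm (Audibert and Bubeck, 2009), applied here to the queries rather than to the policy. The weights $t^p$ discount the noise of early rounds.

**Sampling subsets of actions.** When many actions are nearly optimal, a small random subset contains one of them and is cheaper to explore. This idea comes from pure exploration (Katz-Samuels and Jamieson, 2020). We use it at all subset sizes at once.

**Algorithm 2 (Nested learners).** Draw independent depths $g_i\in\{0,1,\dots\}$ with $\Pr(g_i\ge j)=2^{-j}$. Let $J=\max_ig_i$, $\mathcal A_j=\{i:g_i\ge j\}$, and $q_j=1/(2(j+1)(j+2))$.

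1. For $0\le j\le J$, *learner $j$* runs Algorithm 1 on $\mathcal A_j$ with share $q_j$. Denote its policy by $x_t^j$, and let $u_t^J=x_t^J$.
2. For $j<J$, *mixer $j$* runs Algorithm 1 with share $q_j$ on the two options $x_t^j$ and $u_t^{j+1}$. Denote the resulting mixture by $u_t^j$. A mixer queries an option by querying an action drawn from it.
3. Play $u_t=u_t^0$. Give the round's query to at most one copy, each with probability equal to its share. That copy draws an option from its own $\rho_t$.

Since $\sum_j2q_j\le1$, the budget of one query holds at every round.

## 5 Performance Analysis

We first bound the regret of Algorithm 1 through the effective dimension of its policies. We then derive gap-dependent bounds for Algorithm 2 and matching lower bounds. All proofs are deferred to the appendix.

**Theorem 1 (Dimension-dependent regret bound).** For every option $i$ and every $T\ge p$, Algorithm 1 satisfies

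$$\mathbb E\sum_{t=p}^Tt^p\big(\langle x_t,\mu_t\rangle-\mu_{t,i}\big)\le26\,\mathbb E\sum_{t=p}^Tt^p\eta_t\big(N(x_t)-\mathbf 1\{t\ge36\kappa\}\big).$$

The inequality also holds with the factors $t^p$ removed from both sides.

**Theorem 2 (Gap-dependent regret bound).** Algorithm 2 has $\mathrm{Reg}_T\lesssim\sqrt{pKT}$ in every environment. Under Assumption 1, it has $\mathrm{Reg}_T\lesssim p\,\Psi_\gamma$ for all $T$, where

$$\Psi_\gamma=\int_0^1\frac{\ln^2(e\,m(\epsilon))}{m(\epsilon)}\sum_{i:\Delta_i>\epsilon}\frac{(\Delta_i/\epsilon)^\gamma}{\Delta_i^2}\,d\epsilon .$$

**Corollary 3 (Two tunings).**

1. With $p=8$, the regret is $O(\sqrt{KT})$ always and $O(W)$ under Assumption 1.
2. With $p=\lceil8\ln(eK)\rceil$, the regret is $O(\sqrt{KT\ln K})$ always and $O(\Psi\ln^3K)$ under Assumption 1.

The following lower bound applies even to a learner that knows the gap vector.

**Proposition 4 (Lower bound for each gap vector).** Let $\Delta_K\le1/2$. Consider independent Bernoulli losses with means $1/4+\Delta_i$ and uniformly permuted labels. Over any horizon of at least $H$ rounds, every learner has regret $\Omega(\Psi)$ on average over the permutation.

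**Corollary 5 (Minimax regret).** Let $\Delta_K\le1/2$. Over any horizon of at least $H$ rounds, the minimax regret over i.i.d. environments whose sorted gaps are coordinatewise at least $\Delta$ is $\Theta(W)$. Algorithm 2 with $p=8$ attains it simultaneously for all $\Delta$.

This answers Problem 1 in the minimax sense. The table compares the orders of the bounds on three gap vectors.

| Nonzero gaps | $\sqrt{KH}$ | $\sum_i1/\Delta_i$ | $W$ | $\Psi$ |
|---|---|---|---|---|
| All equal to $1/2$ | $K$ | $K$ | $K$ | $K$ |
| $\Delta_k=k/(2K)$ | $K^{3/2}$ | $K\ln K$ | $K$ | $K$ |
| $K^{1/3}$ of size $K^{-1/3}/2$, the rest $1/2$ | $K$ | $K$ | $K$ | $K^{2/3}$ |

## 6 Application to Min-Max Problems

A sampling-based min-max solver is a decoupled learner, because the entries it samples need not follow the strategy it returns. We consider two such problems.

**Matrix games.** The row player minimizes $x^\top Px'$, where $P\in[0,1]^{K\times K'}$. A sample is an independent, unbiased, $[0,1]$-valued estimate of a chosen entry. Fix any equilibrium $(x_*,x'_*)$ with value $\mathrm{val}$. Row $i$ has slack $(Px'_*)_i-\mathrm{val}$, and column $j$ has slack $\mathrm{val}-(P^\top x_*)_j$. Let $\delta$ list these $n=K+K'$ slacks.

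**Group robust optimization.** The goal is to minimize $F(\theta)=\max_{i\le n}f_i(\theta)$ over a compact convex set of Euclidean diameter $D$. Here $f_i(\theta)=\mathbb E_{z\sim\mathcal D_i}\phi(\theta,z)$, and $\phi\in[0,1]$ is convex in $\theta$ with subgradients of norm at most $G$. A sample is a draw from a chosen $\mathcal D_i$. Fix any minimizer $\theta_*$, and let $\delta_i=F(\theta_*)-f_i(\theta_*)$.

**Theorem 6 (Slack-dependent sample bounds).** Let $\epsilon\in(0,1]$, $p=\lceil8\ln(en/\epsilon)\rceil$, and $\bar H=\sum_i(\delta_i+\epsilon)^{-2}$. There are an absolute constant $C$ and algorithms that use at most $2T$ samples, do not know $\delta$, and satisfy the following.

1. In a matrix game, if $T\ge Cp^2\bar H$, the output strategies have expected duality gap at most $14\epsilon$.
2. In group robust optimization, if $T\ge Cp^2\bar H+pD^2G^2/\epsilon^2$, the output $\bar\theta$ satisfies $\mathbb E F(\bar\theta)\le F(\theta_*)+8\epsilon$.

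The classical bound for games is $\widetilde O(n/\epsilon^2)$ (Grigoriadis and Khachiyan, 1995). Sample bounds with inverse-square dependence on the gaps are known for two-column games (Maiti et al., 2023) and for pure equilibria (Maiti et al., 2024). For general games, Ito et al. (2025) bound the pseudo-regret of self-play using inverse slacks. We borrow their comparison with an equilibrium. For group robust optimization, Nguyen et al. (2025) obtain savings under a gap condition imposed at every $\theta$. Theorem 6 measures slacks at a single minimizer and has no dependence on the dimension of $\theta$.

Given only lower bounds on the slacks, the dependence on $\bar H$ is optimal up to logarithmic factors, already for one-column games (Appendix D).

## 7 Conclusion

We determined the minimax gap-dependent regret of decoupled bandits and attained it together with the optimal adversarial rate. The same query allocation gave slack-dependent sample bounds for min-max problems. The bound for individual gap vectors and the min-max bounds are tight only up to logarithmic factors, and Theorem 6 gives no stopping rule. Several optimal actions and corrupted losses are also left for future work.

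**Generative AI Use.** This paper, including its proofs, was produced by an AI system.

## Appendix A. Proof of Theorem 1

Define $\lambda(L,\beta)=\max_x\{\beta N(x)-\langle x,L\rangle\}$, where $x$ ranges over the simplex. By (1), for $\beta>0$ this is the number for which the $y_i=\lambda+L_i$ are positive and satisfy $\sum_iy_i^{-2}=\beta^{-2}$. The maximizer is $x_i\propto y_i^{-3}$, and every $y_i$ is at least $\beta$.

Thus $\lambda_t=\lambda(L_t,\beta_t)$, with maximizer $x_t$. Writing $N_t=N(x_t)$, we have

$$x_{t,i}=N_t\rho_{t,i}^{3/2},\qquad 1/N_t=\sum_i\rho_{t,i}^{3/2}.\tag{2}$$

Set $\beta_{p-1}=0$ and $y^+_{p-1,i}=0$. For $t\ge p$, define

$$y^+_{t,i}=\lambda(L_{t+1},\beta_t)+L_{t+1,i},\qquad S_t=\lambda(L_{t+1},\beta_t)-\lambda_t+t^p\langle x_t,\hat\ell_t\rangle .$$

**Lemma 7 (One-step bounds).** For all $t$ and $i$,

$$t^p\big(\langle x_t,\hat\ell_t\rangle-\hat\ell_{t,i}\big)=y_{t,i}-y^+_{t,i}+S_t,\qquad y_{t,i}\le y^+_{t-1,i}+(\beta_t-\beta_{t-1})N_t.\tag{3}$$

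Moreover, $\beta_t-\beta_{t-1}\le\frac32t^p\eta_t$ and $\mathbb E_tS_t\le3t^p\eta_tN_t$. If $t\ge36\kappa$, then $\mathbb E_tS_t\le24t^p\eta_t(N_t-1)$.

*Proof.* The identity follows from the definitions. The inequality in (3) follows by evaluating the maximum that defines $\lambda(L_t,\beta_{t-1})$ at $x_t$. The bound on $\beta_t-\beta_{t-1}$ follows from $\beta_t\propto t^{p+1/2}$ and $\beta_p=p^p\eta_p$.

To bound $S_t$, drop the time index and let $w=t^p$, so that $w/(q\beta)=\eta$. Fix $i$ and let $f(s)=\lambda(L+se_i,\beta)$, with associated vectors $x(s)$ and $y(s)$. Differentiating $\sum_jy_j^{-2}=\beta^{-2}$ gives $f'=-x_i$ and $y_j'=\mathbf 1\{j=i\}-x_i$. Differentiating $x_i=y_i^{-3}/\sum_jy_j^{-3}$ then gives

$$f''=-x_i'=\frac{3x_i(1-x_i)^2}{y_i}+3x_i^2\sum_{j\ne i}\frac{x_j}{y_j}.$$

Hence $x_i(s)$ is nonincreasing and $y_i(s)$ is nondecreasing. Also $f''\le3(1-x_i)/\beta$, which implies

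$$1-x_i(s)\le(1-x_i(0))\,e^{3s/\beta}.\tag{4}$$

A query of $i$ causes a step $s\le w/\pi_i\le\beta\eta/\rho_i$. Let $\omega_i\le1$ be the supremum of $1-x_i(s)$ over this range. Using (2), with $x$ and $y$ now evaluated at $s=0$,

$$f''(s)\le3\omega_i\Big(\frac{x_i}{y_i}+\frac{x_i^2}\beta\Big)\le\frac{3N\rho_i}{\beta}\,\omega_i(\rho_i+x_i).$$

Since $S_t=f(s)-f(0)-sf'(0)$, Taylor's theorem gives

$$\mathbb E_tS_t\le\tfrac32\,w\eta N\sum_i\omega_i(\rho_i+x_i).$$

The last sum is at most $2$, which proves the first bound.

Now let $t\ge36\kappa$, so that $\eta\le1/6$, and let $a$ maximize $\rho_a$. By (2), $N\ge\rho_a^{-1/2}$. Therefore $x_a\ge\rho_a$ and $1-\rho_a\le2(N-1)/N$. It suffices to bound the sum by $8(1-\rho_a)$.

This is immediate if $\rho_a\le1/2$. Otherwise, (4) gives $\omega_a\le e(1-\rho_a)$. The sum is then at most $(2e+2)(1-\rho_a)$. ∎

**Proof of Theorem 1.** Sum (3) over $t$ and use $y^+_{T,i}\ge\beta_T$. The weighted estimated regret is at most

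$$\sum_t(\beta_t-\beta_{t-1})(N_t-1)+\sum_tS_t.$$

Since $\mathbb E_t\hat\ell_t=\mu_t$, Lemma 7 gives the weighted claim. It holds for every prefix, and $t^{-p}$ is positive and decreasing. Summation by parts therefore gives the unweighted claim. ∎

## Appendix B. Proof of Theorem 2

We use the self-bounding technique (Zimmert and Seldin, 2021). Let $C_0=104^2$. For a nonnegative vector $\delta$, define

$$H_\gamma(\delta,\epsilon)=\sum_i\epsilon^{-\gamma}(\delta_i+\epsilon)^{\gamma-2}.$$

**Lemma 8 (Dimension versus gaps).** Let $\tau\ge C_0\kappa H_\gamma(\delta,\epsilon)$, and let $x$ be a policy.

(a) For $t\le\tau$, we have $26\eta_tN(x)\le\frac12\langle x,\delta\rangle+\epsilon(\tau/t)^{p/4}$.

(b) Suppose that $\epsilon\le1$, exactly one entry of $\delta$ is zero, and $\sum_{\delta_i>0}\delta_i^{-2}\le\epsilon^{-2}$. Then $\tau\ge36\kappa$, and for $t\ge\tau$,

$$26\eta_t(N(x)-1)\le\tfrac12\langle x,\delta\rangle+\epsilon(\tau/t)^{3/2}.$$

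*Proof.* (a) Let $\nu=\epsilon(\tau/t)^{1/\gamma}\ge\epsilon$. Then

$$\sum_i(\delta_i+\nu)^{-2}\le(\epsilon/\nu)^\gamma H_\gamma(\delta,\epsilon)\le \frac{t}{C_0\kappa}.$$

Apply (1) with $y_i=\delta_i+\nu$.

(b) Here $H_\gamma\ge\epsilon^{-2}$, so $\tau\ge36\kappa$ and $26\eta_t\le\frac\epsilon4\sqrt{\tau/t}$. Let $r=\langle x,\delta\rangle$ and $h=\sum_{\delta_i>0}x_i^{2/3}$. Hölder's inequality gives $h\le(r/\epsilon)^{2/3}$. Also $N(x)-1\le(1+h)^{3/2}-1\le\frac32h+h^{3/2}$. Therefore

$$26\eta_t(N(x)-1)\le\tfrac38\,r^{2/3}\big(\epsilon(\tau/t)^{3/2}\big)^{1/3}+\tfrac14r .$$

The weighted AM-GM inequality finishes the proof. ∎

We also use an elementary estimate, obtained by comparison with an integral. For real $\tau\ge p$ and $0\le s\le p/4$,

$$\frac p{\tau^{p+1}}\sum_{p\le t\le\tau}t^p(\tau/t)^s\le\frac p\tau+\frac p{p-s+1}\le3.\tag{5}$$

**Proof of Theorem 2.** For the adversarial bound, apply the unweighted form of Theorem 1 to learner $0$ and, if it exists, to mixer $0$. Both have $\kappa=4p$ and $N\le\sqrt K$.

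Now suppose that Assumption 1 holds, and condition on the depths. For a sequence of policies $u$, define

$$R_T(u)=\frac p{T^{p+1}}\sum_{t=p}^Tt^p\,\mathbb E\langle u_t,\Delta\rangle\le3 .$$

Since $\sum_{T\ge t}pT^{-p-1}\ge t^{-p}$, the regret at every horizon is at most $\sum_{T\ge p}R_T(u^0)$. Note that the copies with index $j$ have $\kappa_j\le2p(j+2)^2$.

*Step 1: reaching accuracy $\epsilon$.* Let $j=\max\{g_i:\Delta_i\le\epsilon\}$, and define

$$\tau(\epsilon)=2C_0p\Big[(j+2)^2H_\gamma(\Delta|_{\mathcal A_j},\epsilon)+(j+2)^4\epsilon^{-2}\Big].$$

Let $T\ge\tau(\epsilon)$. The set $\mathcal A_j$ contains an action with gap at most $\epsilon$. Theorem 1 with this comparator, Lemma 8(a) with $\tau=T$, and (5) give

$$R_T(x^j)-3\epsilon\le\tfrac12R_T(x^j)+3\epsilon .$$

Hence $R_T(x^j)\le12\epsilon$.

At most $j+1$ mixers separate $u^0$ from $x^j$. By Theorem 1 and (5), each adds at most $78\sqrt{2\kappa_j/T}$. Their total is at most $2\epsilon$, so

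$$R_T(u^0)\le14\epsilon\qquad\text{whenever }T\ge\tau(\epsilon).\tag{6}$$

*Step 2: late rounds.* Let

$$g=g_1,\qquad\epsilon_0=\frac1{2\sqrt H}<\Delta_2,\qquad\tau_0=2C_0p(g+2)^2H_\gamma(\Delta,\epsilon_0).$$

For $T\ge\tau_0$, put $\zeta_T=\epsilon_0(\tau_0/T)^{3/2}$. Every learner $j\le g$ contains action $1$. Apply Theorem 1 to it, using Lemma 8(a) up to time $\tau_0$ and Lemma 8(b) afterwards. By (5), $R_T(x^j)\le\frac12R_T(x^j)+6\zeta_T$. Thus $R_T(x^j)\le12\zeta_T$.

If $g<J$, then $u^{g+1}$ never plays action $1$. The weight that mixer $g$ gives to this option is therefore at most $\langle u^g_t,\Delta\rangle/\Delta_2$. The same argument with $\delta=(0,\Delta_2)$ yields

$$R_T(u^g)-R_T(x^g)\le\tfrac12R_T(u^g)+6\zeta_T .$$

Hence $R_T(u^g)\le36\zeta_T$, which also holds if $g=J$. Coordinatewise, $u^0\le u^g+\sum_{j<g}x^j$. It follows that

$$\sum_{T\ge\tau_0}R_T(u^0)\lesssim(g+1)\epsilon_0\tau_0 .$$

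*Step 3: early rounds.* By (6),

$$R_T(u^0)\le14\epsilon_0+14\int_{\epsilon_0}^1\mathbf 1\{T<\tau(\epsilon)\}\,d\epsilon .$$

Sum this over $T<\tau_0$, add Step 2, and average over the depths. This gives

$$\mathrm{Reg}_T\lesssim\mathbb E[(g+1)\epsilon_0\tau_0]+\int_{\epsilon_0}^1\mathbb E\,\tau(\epsilon)\,d\epsilon .\tag{7}$$

*Step 4: evaluating the averages.* Fix $\epsilon$ and let $m=m(\epsilon)$. The index $j$ is the maximum of $m$ depths. Let $a$ be the number of these depths that equal $j$. With $z_k=m2^{-k-1}$,

$$\Pr(j=k)\le\mathbb E[a\mathbf 1\{j=k\}]=z_k(1-2^{-k-1})^{m-1}\le2z_ke^{-z_k}.$$

Summing over $k$ gives $\mathbb E[a(j+2)^4]\lesssim\ln^4(em)$ and $\mathbb E[(j+2)^22^{-j}]\lesssim\ln^2(em)/m$.

Given $j$, each action with $\Delta_i>\epsilon$ belongs to $\mathcal A_j$ with probability $2^{-j}$. Hence

$$\mathbb E\,\tau(\epsilon)\lesssim p\,\frac{\ln^4(em)}{\epsilon^2}+p\,\frac{\ln^2(em)}m\sum_{\Delta_i>\epsilon}\epsilon^{-\gamma}\Delta_i^{\gamma-2}.$$

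Since $m(\epsilon)\le1+\epsilon^2H$, the first term integrates to $O(p\sqrt H)$ over $[\epsilon_0,1]$. The second integrates to at most $p\Psi_\gamma$.

Finally, $g$ has bounded moments and $m(\epsilon)=1$ on $[0,\epsilon_0]$. The first term of (7) is thus at most a constant times

$$p\Big(\epsilon_0^{-1}+\epsilon_0^{1-\gamma}\sum_{i\ge2}\Delta_i^{\gamma-2}\Big)\le p\,(2\sqrt H+\Psi_\gamma).$$

The claim follows from $\sqrt H\le\Psi\le\Psi_\gamma$. ∎

## Appendix C. Proof of Corollary 3

For $p=8$, we have $\gamma=1/2$. Consider the values of $\epsilon$ with $2^l\le m(\epsilon)<2^{l+1}$. On this set, $\ln^2(em)/m\le(l+2)^22^{-l}$, and only actions $i>2^l$ appear in the integrand. We integrate $\epsilon^{-1/2}\Delta_i^{-3/2}$ for each of them.

An action with $i\le2^{l+1}$ contributes at most $2/\Delta_i\le2W/i$. Together these actions contribute at most $2W$.

If further actions exist, then $\epsilon<b:=\Delta_{2^{l+1}}$. At most $Ws$ suboptimal actions have gap at most $s$, so the further actions contribute at most

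$$2\sqrt b\sum_{\Delta_i\ge b}\Delta_i^{-3/2}\le2\sqrt b\int_b^\infty\tfrac32s^{-5/2}\,Ws\,ds=6W.$$

Hence $\Psi\le\Psi_{1/2}\le8W\sum_{l\ge0}(l+2)^22^{-l}\lesssim W$.

For the second tuning, bound $\ln^2(em)$ by $\ln^2(eK)$ and fix an action $i\ge2$. If $\epsilon\ge\Delta_i/K^2$, then $(\Delta_i/\epsilon)^\gamma\le e$. The remaining range contributes at most $2/(K\Delta_i)$, since $\gamma\le1/2$. The contribution of $i$ to $\Psi$ is at least $1/(K\Delta_i)$. Therefore $\Psi_\gamma\le(e+2)\ln^2(eK)\,\Psi$. ∎

## Appendix D. Proofs of Proposition 4 and Corollary 5

We adapt the label-swapping arguments of Simchowitz et al. (2017) and Katz-Samuels and Jamieson (2020). Rounds are numbered from $1$ here, and actions are identified by their ranks.

**Proof of Proposition 4.** Fix $m<K$ and a round $t$. Form the blocks $I_b=\{bm+1,\dots,(b+1)m\}$ for all $b\ge0$ with $(b+1)m\le K$. For $b\ge1$, let $n_b=\Delta_{(b+1)m}^{-2}/400$.

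Consider a race between $I_0$ and $I_b$. A block wins if it is the first of the two to receive its $\lceil n_b\rceil$-th query before round $t$. If neither does, a block wins if it contains $A_t$. The outcome is determined before $2n_b$ answers from these blocks have been seen.

Exchange the labels of ranks $i$ and $bm+i$ for all $i\le m$. Bernoulli laws with means $\mu,\mu'\in[1/4,3/4]$ have KL divergence at most $\frac{16}3(\mu-\mu')^2$. By the chain rule and Pinsker's inequality, the exchange changes the law of the stopped transcript by at most $1/8$ in total variation. Averaging over the labels, the winning probabilities of $I_0$ and $I_b$ differ by at most $1/8$.

Suppose that $\Pr(A_t\in I_0)\ge7/8$. Then some block wins with probability at least $7/8$, so $I_b$ wins with probability at least $3/8$. Since $\Pr(A_t\in I_b)\le1/8$, block $I_b$ receives at least $n_b$ queries with probability at least $1/4$. This holds for every $b\ge1$, and only $t-1$ queries are made. Consequently,

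$$t-1<\tfrac14\sum_{b\ge1}n_b\quad\Longrightarrow\quad\Pr(A_t>m)\ge\tfrac18 .\tag{8}$$

All rounds covered by (8) lie among the first $H$. The expected number of rounds with $A_t>m$ is therefore at least

$$\frac1{32}\sum_{b\ge1}n_b\ge\frac1{12800\,m}\sum_{i\ge2m}\Delta_i^{-2}.$$

The regret is thus at least $\Psi'/12800$, where

$$\Psi'=\sum_{m<K}\frac{\Delta_{m+1}-\Delta_m}m\sum_{i\ge2m}\Delta_i^{-2}.$$

The quantity $\Psi$ is the same sum with $i>m$ in place of $i\ge2m$. Hence

$$\Psi-\Psi'\le\sum_{2\le m<K}\frac{\Delta_{m+1}-\Delta_m}{\Delta_{m+1}^2}\le\frac1{\Delta_2}\le\Psi',$$

where the last step uses the term $m=1$. So $\Psi'\ge\Psi/2$. ∎

**Proof of Corollary 5.** The upper bound follows from Corollary 3, because $W$ cannot increase when the gaps increase. For the lower bound, let $k$ attain the maximum in $W$, and replace each gap $\Delta_i$ with $i\ge2$ by $\max\{\Delta_i,\Delta_k\}$. This does not increase $H$, and the new vector has $\Psi\ge(k-1)/\Delta_k\ge W/2$. Apply Proposition 4. ∎

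**One-column games.** Let $\delta_1=0$, and take gaps $\Delta_i=\max\{\delta_i,120\epsilon\}$ for $i\ge2$, assumed to be at most $1/2$. By (8) with $m=1$, an expected duality gap of at most $14\epsilon$ requires $\Omega(\sum_{i\ge2}(\delta_i+\epsilon)^{-2})$ samples.

## Appendix E. Proof of Theorem 6

A duality gap involves the best comparator inside the expectation, which Theorem 1 does not control. We cancel the additional deviations with a negative term in the regret, in the spirit of Lee et al. (2020).

Let $v_t=t^{p/2}$, $V=\sum_{t=p}^Tv_t$, and $\alpha_t=v_t\eta_t/2$. Run Algorithm 1 on $n$ options with $q=1/(24p)$ and

$$\pi_{t,i}=\frac13\Big(\rho_{t,i}+\rho^\circ_{t,i}+\frac1n\Big),\qquad\rho^\circ_t=\frac{\sum_{s=p}^t\alpha_s\rho_s}{\sum_{s=p}^t\alpha_s}.$$

Bars denote averages with weights $v_t/V$. By induction on $t$,

$$\sum_{k=p}^tk^s\ge \frac{t^{s+1}}p\qquad(0\le s\le p-1).\tag{9}$$

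**Lemma 9 (Regret against the best option).** Let $\epsilon\le1$, $p\ge8\ln(en/\epsilon)$, and $\delta\in[0,1]^n$. If $T\ge2C_0\kappa\sum_i(\delta_i+\epsilon)^{-2}$, then

$$\frac1V\,\mathbb E\max_i\sum_{t=p}^Tv_t\big(\langle x_t,\mu_t\rangle-\mu_{t,i}\big)\le\tfrac12\mathbb E\langle\bar x,\delta\rangle+7\epsilon .$$

*Proof.* Fix $i$. Let $c_t=t^{-p/2}$ and $b_t=\alpha_t/\sqrt{\rho_{t,i}}=\frac p{2t}c_ty_{t,i}$. Since $c_{t-1}\ge(1+\frac p{2t})c_t$, inequality (3) gives

$$c_ty_{t,i}-c_{t-1}y^+_{t-1,i}\le-b_t+\tfrac32c_t(\beta_t-\beta_{t-1})N_t .$$

Multiply the identity in (3) by $c_t$ and sum over $t$ to obtain

$$\sum_tv_t\big(\langle x_t,\hat\ell_t\rangle-\hat\ell_{t,i}\big)+\sum_tb_t\le X:=\sum_tc_t\big(\tfrac32(\beta_t-\beta_{t-1})N_t+S_t\big).\tag{10}$$

The variable $X$ does not depend on $i$. By Lemma 7, $\mathbb EX\le6U$, where $U=\mathbb E\sum_tv_t\eta_tN_t$.

Define the martingale $M_t=\sum_{s\le t}v_s(\hat\ell_{s,i}-\mu_{s,i})$ and the predictable sequence $B_t=\epsilon V+\sum_{s\le t}b_s$. Jensen's inequality and (9) give $v_t/\sqrt{\rho^\circ_{t,i}}\le2q\eta_tB_t$. We claim that

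$$\frac{v_t^2}{\pi_{t,i}}\le\frac{b_tB_t}{4p},\qquad\frac{v_t}{\pi_{t,i}}\le\frac{B_t}p.\tag{11}$$

The first bound follows from $\pi_{t,i}\ge\frac23\sqrt{\rho_{t,i}\rho^\circ_{t,i}}$. For $t\ge n\kappa$, the second follows from $\pi_{t,i}\ge\frac23\sqrt{\rho^\circ_{t,i}/n}$. For $t<n\kappa$, we have $T\ge et$, so

$$v_t/\pi_{t,i}\le3nv_t\le3ne^{-p/2}V\le\epsilon V/p.$$

Let $\Phi(M,B)=Be^{p(M/B-1)}$. This function is convex in $B$ and is at least $(M-B)_+$. Put $z=pM_{t-1}/B_t$. Convexity, (11), and the bound $e^s\le1+s+s^2$ for $s\le1$ give

$$\mathbb E_t\Phi(M_t,B_t)-\Phi(M_{t-1},B_{t-1})\le b_te^{z-p}\Big(1-z+\frac p4\Big)\le b_te^{-3p/4}.$$

Hence $\mathbb E(M_T-B_T)_+\le e^{-3p/4}\,\mathbb EB_T$. Taking expectations in (10) gives $\mathbb EB_T\le2V+6U$.

By (10), the weighted regret against $i$ is at most

$$X+\sum_tv_t\langle x_t,\mu_t-\hat\ell_t\rangle+\epsilon V+(M_T-B_T)_+ .$$

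Only the last term depends on $i$, and we bound its maximum by its sum over $i$. Since $ne^{-3p/4}\le\epsilon/100$, the expected maximal regret is at most $7U+2\epsilon V$.

Finally, $(2/\epsilon)^\gamma\le2$, so Lemma 8(a) applies with $\tau=T$. Comparison with an integral and (9) give $\sum_tv_t(T/t)^{p/4}\le5v_TT/p\le5V$. Thus $7U\le\frac12V\,\mathbb E\langle\bar x,\delta\rangle+5\epsilon V$. ∎

**Proof of Theorem 6.** Here $\kappa=24p^2$, so we take $C=48C_0$.

In a matrix game, both players run the above learner. Each answers a query by drawing the opponent's action from the opponent's current policy and sampling that entry. The column player uses one minus the sample.

The duality gap of $(\bar x,\bar x')$ equals the sum of the two normalized maximal regrets. The two players' average slacks sum to $\bar x^\top Px'_*-x_*^\top P\bar x'$, which is at most the duality gap. Lemma 9 therefore gives $\mathbb E\,\mathrm{gap}\le\frac12\mathbb E\,\mathrm{gap}+14\epsilon$.

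To obtain the stated constant, keep the factor $7/26$ that was discarded in the last step of Lemma 9. Each normalized regret is then at most $\frac7{52}$ times the player's expected average slack, plus $4\epsilon$. Hence $\mathbb E\,\mathrm{gap}\le\frac7{52}\mathbb E\,\mathrm{gap}+8\epsilon$, and so $\mathbb E\,\mathrm{gap}\le14\epsilon$.

In group robust optimization, run the learner on the groups with answers $1-\phi(\theta_t,z)$. Update $\theta_t$ by projected stochastic gradient descent, drawing a group from $x_t$ and weighting its subgradient by $v_t$. With step size $D/(G\sqrt{\sum_tv_t^2})$, telescoping the squared distances to $\theta_*$ and using (9) gives

$$\frac1V\,\mathbb E\sum_tv_t\big\langle x_t,f(\theta_t)-f(\theta_*)\big\rangle\le\frac{DG}V\sqrt{\sum_tv_t^2}\le DG\sqrt{\frac pT}\le\epsilon .$$

Add Lemma 9, and use convexity and $f_i(\theta_*)=F(\theta_*)-\delta_i$. We obtain

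$$\mathbb EF(\bar\theta)-F(\theta_*)+\mathbb E\langle\bar x,\delta\rangle\le\tfrac12\mathbb E\langle\bar x,\delta\rangle+8\epsilon,$$

which proves the claim. ∎
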